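# Minimax control of an elliptic bilateral problem without convexity: existence, synthesis and a counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimise the largest deviation from a target for a semilinear elliptic variational inequality with two obstacles. The dimension and the compact control set are arbitrary, the nonlinearity is continuous and monotone, and no Cesari-type condition is imposed. Let the target be of class $C^2$ and the optimal value be positive. We prove that a bang-bang optimal control exists if the load required by the target leaves the available range on one side only. The same holds for overloads on both sides, provided that they are separated by a band away from the boundary and the obstacles, and that the optimal value is small in terms of this band. In both cases a relay feedback with one scalar parameter gives the global minimum. Some restriction is unavoidable. For the Poisson equation in a disc, with any finite set of at least two control values, we construct $C^{2,\alpha}$ targets with arbitrarily small overloads, positive optimal value and no optimal control.

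## 1. Introduction

The state $y$ studied in this paper lies between two obstacles and solves

$$\begin{cases} y\in H^2(\Omega)\cap H^1_0(\Omega),\quad \varphi\le y\le\psi,\\ Ay\ge f(x,y,u)&\text{a.e. on }\{y<\psi\},\\ Ay\le f(x,y,u)&\text{a.e. on }\{y>\varphi\}.\end{cases}\tag{1.1}$$

Given a target $y_d\in C(\overline\Omega)$, the control $u$ is to minimise

$$J(u)=\|y-y_d\|,\tag{1.2}$$

where $\|\cdot\|$ always denotes the maximum norm on $\overline\Omega$.

This is the membrane design problem that motivates the work of Chen [6]. Following Barron [3] and Yong [20], Chen derives necessary conditions for general sup-norm costs. He also proves existence under a Cesari condition, which for (1.2) requires each set $f(x,y,U)$ to be an interval. Actuators that are either on or off are thus excluded. For integral costs there is good reason for this: even simple tracking problems then have no solution (see Remark 2). We ask whether the same is true of the sup norm.

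Existence without convexity goes back to Neustadt [13]. For ordinary differential equations, one-sided forms of the bang-bang principle are given in [2, 5]. Lou [12] treats elliptic equations with integral costs through the maximum principle of the relaxed problem. For the sup norm, however, the adjoint state may vanish on open sets, where that principle gives no information. Global optimality is a further difficulty, since the obstacles make even the relaxed problem nonconvex. For quadratic costs, a test for it is given in [1].

Our approach is to drive (1.1) by a relay, which applies the largest load where the state is below a set point and the smallest load where it is above. Under $(H_1)$–$(H_3)$ below we obtain three results.

1. For every continuous target, one relay problem determines the optimal value $\bar J$ within a factor of two (Theorem 3.4).
2. Let $y_d\in C^2(\overline\Omega)$ and $\bar J>0$. Suppose that the load $Ay_d$ leaves the range of $f$ on one side only, or that the two overloaded regions are suitably separated and $\bar J$ is small. Then a shifted set point gives $\bar J$ exactly, and an optimal control exists whatever gaps $f(x,y,U)$ may have (Theorem 4.1).
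3. For the planar Poisson equation with a finite control set, existence can fail as soon as the load may leave the range on both sides (Theorem 5.1). For this model we thereby determine exactly which open intervals of loads guarantee existence (Corollary 5.4).

Several of the tools have a history. Relays of this kind are the thermostats of [8] and lead to two-phase obstacle problems [15]. Lemma 2.2 is the usual nondegeneracy argument [4]. Shifted envelopes are familiar in uniform approximation by subharmonic functions [19], which is the nearest precedent for the one-sided case of Theorem 4.1. For the Laplacian, the replacement of a density by a characteristic function with an ordered potential occurs in [7].

The standing assumptions are as follows.

$(H_1)$ $\Omega\subset\mathbb R^n$ is a bounded $C^{1,1}$ domain, $U$ is a compact metric space, and $\mathscr U$ is the set of measurable maps $\Omega\to U$. The obstacles $\varphi\le\psi$ belong to $\mathscr W=\bigcap_{p<\infty}W^{2,p}(\Omega)$, and $\varphi\le0\le\psi$ on $\partial\Omega$.

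$(H_2)$ $Ay=-\sum_{i,j}D_j(a_{ij}D_iy)$, where $(a_{ij})$ is symmetric, uniformly positive definite and of class $C^1(\overline\Omega)$.

$(H_3)$ $f$ is continuous on $\overline\Omega\times\mathbb R\times U$, and $0\le f(x,s,u)-f(x,s',u)\le K(s'-s)$ for $s\le s'$.

Each $u\in\mathscr U$ then has a unique state, which lies in $\mathscr W$. We put

$$f_-(x,s)=\min_{u\in U}f(x,s,u),\qquad f_+(x,s)=\max_{u\in U}f(x,s,u).$$

These functions also satisfy $(H_3)$. We further set

$$\mathscr D=\{m\in\mathscr W\mid Am\in C(\overline\Omega)\}\supset C^2(\overline\Omega).$$

DEFINITION 1.1. A control $u$ with state $y$ is *bang-bang* if $f(x,y,u)\in\{f_-(x,y),f_+(x,y)\}$ a.e. in $\Omega$.

PROBLEM (M). Find $\bar u\in\mathscr U$ with $J(\bar u)=\bar J$, where $\bar J=\inf_{\mathscr U}J$.

## 2. State equation

Two standard facts are used repeatedly. First, if $v\in W^{2,p}_{\rm loc}$, then $Dv=0$ and $D^2v=0$ a.e. on $\{v=0\}$ [10, Lemma 7.7].

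Second, let $F(x,s)$ be measurable in $x$, uniformly Lipschitz and nonincreasing in $s$, with $F(\cdot,0)$ bounded. Then (1.1) with $F$ in place of $f$ has a unique solution, and it lies in $\mathscr W$. This follows from convex minimisation and the regularity theory of the bilateral problem (see [18] and [6, Proposition 2.1]).

The words "by symmetry" refer to the substitution
$$(y,\varphi,\psi,f(x,s,u))\mapsto(-y,-\psi,-\varphi,-f(x,-s,u)).$$

### 2.1. Two comparison lemmas

LEMMA 2.1. *Let $O\subset\Omega$ be open and $v\in C(\overline O)\cap H^2_{\rm loc}(O)$. If $v\le0$ on $\partial O$ and $Av\le0$ a.e. on $\{v>0\}$, then $v\le0$ in $O$.*

PROOF. For $\varepsilon>0$ the function $(v-\varepsilon)^+$ has compact support in $O$. Testing $Av$ with it shows that it vanishes. ∎

LEMMA 2.2. *There is a constant $c_0>0$, depending only on $n$ and $A$, with the following properties.*

(i) *Let $B=B_\rho(x_0)\subset\Omega$, $\rho\le1$, $\sigma>0$ and $v\in C(\overline B)\cap H^2_{\rm loc}(B)$. If $Av\le-\sigma$ a.e. on $\{v>0\}$ and $v\le c_0\sigma\rho^2$ on $\partial B$, then $v(x_0)\le0$.*

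(ii) *Let $v\in\mathscr W$ and let $O\subset\Omega$ be open. Suppose that, a.e. on $O\cap\{v>0\}$, $Av$ is bounded above by a function that is continuous and negative in $O$. Then $O\cap\partial\{v>0\}$ has measure zero.*

PROOF. (i) Choose $c_0$ so that $c_0\,\big|A(|x-x_0|^2)\big|\le1$ whenever $|x-x_0|\le1$. Then apply Lemma 2.1 to $v-c_0\sigma|x-x_0|^2$.

(ii) Since $Dv\in W^{1,p}$ with $p>n$, it is differentiable a.e. [9, Section 5.8]. Hence $v(x)=o(|x-x_0|^2)$ at almost every zero $x_0\in O$ of $v$. Fix such a point and take $\rho$ small. Part (i) applies to $B_\rho(x)$ for each $x\in B_\rho(x_0)$. Thus $v\le0$ near $x_0$, and $x_0\notin\partial\{v>0\}$. ∎

### 2.2. Relaxed states and relay feedback

DEFINITION 2.3. A *relaxed state* is a function $y\in\mathscr W\cap H_0^1(\Omega)$ with $\varphi\le y\le\psi$ and

$$Ay\ge f_-(x,y)\ \text{ a.e. on }\{y<\psi\},\qquad Ay\le f_+(x,y)\ \text{ a.e. on }\{y>\varphi\}.\tag{2.1}$$

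The set of relaxed states is denoted by $\mathscr Y$.

Every state belongs to $\mathscr Y$. Let $M$ be twice the maximum of $|f|$ on $\overline\Omega\times[\min\varphi,\max\psi]\times U$. Then $|Ay|\le M+|A\varphi|+|A\psi|$ for $y\in\mathscr Y$, so $\mathscr Y$ is bounded in each $W^{2,p}(\Omega)$. The inequalities (2.1) pass to uniform limits, since they pass to weak limits on compact subsets of $\{y<\psi\}$ and $\{y>\varphi\}$. Hence $\mathscr Y$ is compact in $C(\overline\Omega)$.

PROPOSITION 2.4. *Let $(H_1)$–$(H_3)$ hold. For each $m\in C(\overline\Omega)$ there is exactly one $y=Tm\in\mathscr Y$ such that*

$$\begin{cases}Ay\le f_-(x,y)&\text{a.e. on }\{y>\max(m,\varphi)\},\\ Ay\ge f_+(x,y)&\text{a.e. on }\{y<\min(m,\psi)\}.\end{cases}\tag{2.2}$$

*Moreover, $\|Tm_1-Tm_2\|\le\|m_1-m_2\|$, and $Tz=z$ for $z\in\mathscr Y$. In particular,*

$$\|Tm-m\|\le2\|z-m\|\qquad\forall z\in\mathscr Y.\tag{2.3}$$

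PROOF. Let $y_k$ solve the bilateral problem with the nonincreasing right-hand side

$$F_k(x,s)=\max\big\{f_-(x,s),\ \min\{k(m(x)-s),f_+(x,s)\}\big\}.$$

Then $y_k\in\mathscr Y$. A subsequence converges uniformly, and weakly in $W^{2,p}(\Omega)$, to some $y\in\mathscr Y$. On a compact subset of $\{y>\max(m,\varphi)\}$ we have $y_k>\varphi$ and $F_k(x,y_k)=f_-(x,y_k)$ for large $k$. This gives the first line of (2.2), and the second follows by symmetry.

Now let $y_1,y_2\in\mathscr Y$ satisfy (2.2) with $m_1,m_2$, and put $v=y_1-y_2-\|m_1-m_2\|$. On $\{v>0\}$ we have $y_1>y_2$, hence $y_1>\varphi$ and $y_2<\psi$. On this set also $y_1>m_1$ or $y_2<m_2$. Accordingly, almost everywhere there,

$$Ay_1\le f_-(x,y_1)\le f_-(x,y_2)\le Ay_2\quad\text{or}\quad Ay_1\le f_+(x,y_1)\le f_+(x,y_2)\le Ay_2 .$$

Lemma 2.1 gives $v\le0$. This proves uniqueness and the Lipschitz bound.

If $m=z\in\mathscr Y$, then $y=z$ satisfies (2.2) trivially. Finally, $\|Tm-m\|\le\|Tm-Tz\|+\|z-m\|$, which gives (2.3). ∎

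## 3. Bang-bang realisation

The relay state $Tm$ may coincide with $m$ on a large set, and there it uses loads that no control value supplies. The next result removes this defect without any loss in the cost.

PROPOSITION 3.1. *Let $(H_1)$–$(H_3)$ hold and $m\in\mathscr D$. Let $g,h\in C(\overline\Omega)$ satisfy $g<h$ and $g\le Tm\le h$ in $\Omega$. Then there is a bang-bang control whose state lies between $g$ and $h$.*

The proof rests on two lemmas, in which $y=Tm$.

LEMMA 3.2. *There is an open set $S\subset\Omega$ on which $y=m$, $\varphi<y<\psi$ and $f_-(x,y)<Am<f_+(x,y)$, and such that*

$$Ay\in\{f_-(x,y),f_+(x,y)\}\quad\text{a.e. on }\{\varphi<y<\psi\}\setminus S.$$

PROOF. Define the open sets

$$O=\{x\in\Omega\mid\varphi<y<\psi,\ f_-(x,y)<Am<f_+(x,y)\},\qquad S=O\cap\operatorname{int}\{y=m\}.$$

By (2.2), Lemma 2.2 (ii) applies in $O$ to both $y-m$ and $m-y$. Hence $(O\cap\{y=m\})\setminus S$ has measure zero.

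Almost everywhere on $\{\varphi<y<\psi\}$, $Ay$ lies in $[f_-(x,y),f_+(x,y)]$. Where $y\ne m$, it is an endpoint by (2.2). Where $y=m$ and $x\notin O$, it equals $Am$ a.e. and is again an endpoint. ∎

LEMMA 3.3. *Let $x_0\in S$. There are constants $\vartheta,C>0$ such that for every small $\rho>0$ some $v\in\mathscr W$ has the following properties:*

(i) *$0\le v\le C\rho^2$, $|Av|\le M$ and $B_{\vartheta\rho}(x_0)\subset\operatorname{supp}v\subset B_\rho(x_0)\subset S$;*

(ii) *$\varphi<y+v<\psi$ on $\operatorname{supp}v$, and $A(y+v)\in\{f_-(x,y+v),f_+(x,y+v)\}$ a.e. there.*

*The same is true with $-C\rho^2\le v\le0$.*

PROOF. All balls without a specified centre are centred at $x_0$. Since $Ay=Am$ is continuous in $S$, there is $\delta\in(0,1)$ such that $B_\delta\subset S$ and

$$y+s<\psi,\qquad f_-(x,y+s)+\delta\le Ay\le f_+(x,y+s)-\delta$$

in $B_\delta$ for $0\le s\le\delta$. For $\rho<\delta$ and $\vartheta\le1/4$ put

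$$F(x,s)=\begin{cases}f_+(x,y(x)+s)-Ay(x),&x\in B_{\vartheta\rho},\\ f_-(x,y(x)+s)-Ay(x),&x\in B_\rho\setminus B_{\vartheta\rho}.\end{cases}$$

Let $v$ solve the bilateral problem in $B_\rho$ with right-hand side $F$, obstacles $0$ and $\delta$, and zero boundary values. Then $Av\le M\chi_{B_{\vartheta\rho}}$. Aleksandrov's estimate [10, Theorem 9.1], after scaling, gives

$$0\le v\le C_1M\vartheta\rho^2,\qquad C_1=C_1(n,A).$$

Fix $\vartheta$ with $C_1M\vartheta\le c_0\delta/16$. Outside $B_{\vartheta\rho}$ we have $Av\le-\delta$ on $\{v>0\}$. Lemma 2.2 (i), used on balls of radius $\rho/4$ centred on $\partial B_{\rho/2}$, shows that $v=0$ on $\partial B_{\rho/2}$. By Lemma 2.1, $v=0$ in $B_\rho\setminus B_{\rho/2}$. So the extension of $v$ by zero belongs to $\mathscr W$.

For small $\rho$ we have $v<\delta$. Therefore $Av\ge F(x,v)$ in $B_\rho$, with equality on $\{v>0\}$, and $|Av|\le M$. In $B_{\vartheta\rho}$ we get $Av\ge\delta$, so $v>0$ a.e. there. In $B_\rho\setminus\overline B_{\vartheta\rho}$ the set $\partial\{v>0\}$ is null by Lemma 2.2 (ii). Thus $v>0$ a.e. on $\operatorname{supp}v$, and (ii) follows. The last assertion holds by symmetry. ∎

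PROOF OF PROPOSITION 3.1. At each $x_0\in S$ we have $y(x_0)<h(x_0)$ or $y(x_0)>g(x_0)$. Take the nonnegative functions of Lemma 3.3 in the first case and the nonpositive ones otherwise. For small $\rho$ they satisfy $g\le y+v\le h$.

Their supports are closed sets shrinking to $x_0$, and each fills a fixed fraction, depending on $x_0$, of a ball containing it. By Vitali's theorem for such families [17, Chapter IV, Section 3], there are countably many of these functions $v_i$ whose supports are disjoint and cover almost all of $S$.

The functions $Av_i$ are bounded by $M$ and have disjoint supports. So $\sum Av_i$ converges in every $L^p(\Omega)$, and $\sum v_i$ converges in every $W^{2,p}(\Omega)$, $p<\infty$. The function $\bar y=y+\sum v_i$ belongs to $\mathscr Y$ and lies between $g$ and $h$. By Lemmas 3.2 and 3.3,

$$A\bar y\in\{f_-(x,\bar y),f_+(x,\bar y)\}\quad\text{a.e. on }\{\varphi<\bar y<\psi\}.$$

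By measurable selection (see [11]) there are $u_\pm\in\mathscr U$ with $f(x,\bar y,u_\pm)=f_\pm(x,\bar y)$. Put $\bar u=u_-$ on the sets $\{\bar y=\varphi\}$ and $\{\varphi<\bar y<\psi,\ A\bar y=f_-(x,\bar y)\}$, and put $\bar u=u_+$ elsewhere. In view of (2.1), the pair $(\bar y,\bar u)$ satisfies (1.1). ∎

THEOREM 3.4. *Let $(H_1)$–$(H_3)$ hold. Then the states are dense in $\mathscr Y$, and for every $y_d\in C(\overline\Omega)$,*

$$\bar J=\min_{z\in\mathscr Y}\|z-y_d\|,\qquad \bar J\le\|Ty_d-y_d\|\le2\bar J.$$

PROOF. Given $z\in\mathscr Y$ and $\varepsilon>0$, choose a smooth $m$ with $\|m-z\|\le\varepsilon$. Then $\|Tm-z\|\le\varepsilon$, and Proposition 3.1 gives a state between $z-\varepsilon$ and $z+\varepsilon$. The rest follows from the compactness of $\mathscr Y$ and (2.3). ∎

## 4. Existence of optimal controls

Let $y_d\in\mathscr D$. The sets on which the target requires too large or too small a load are

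$$E_+=\{x\in\Omega\mid y_d>\varphi,\ Ay_d>f_+(x,y_d)\},\qquad E_-=\{x\in\Omega\mid y_d<\psi,\ Ay_d<f_-(x,y_d)\}.$$

When both are nonempty, we ask that a band separate them.

$(H_4)$ There are an open set $G\subset\mathbb R^n$ with $E_+\subset G$ and $E_-\cap G=\emptyset$, and numbers $\sigma>0$ and $r\in(0,1]$, with the following property. Writing $N_\rho=\{x\in\mathbb R^n\mid\operatorname{dist}(x,\partial G)\le\rho\}$, we have $N_{2r}\subset\Omega$ and, on $N_{2r}$,

$$\varphi+\sigma r^2\le y_d\le\psi-\sigma r^2,\qquad f_-(x,y_d)+\sigma\le Ay_d\le f_+(x,y_d)-\sigma.$$

For example, $(H_4)$ holds whenever $\varphi<y_d<\psi$ and $f_-<f_+$ on $\overline\Omega$, and $Ay_d<f_+(x,y_d)$ on $\partial\Omega$. One takes $G=\{(Ay_d-f_-)/(f_+-f_-)>a\}$ with $a<1$ close to $1$. Note that $E_\pm$ and $(H_4)$ involve only the extreme loads. The load $Ay_d$ may lie in gaps of $f(x,y_d,U)$ on an arbitrary set.

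THEOREM 4.1. *Let $(H_1)$–$(H_3)$ hold and $y_d\in\mathscr D$. Consider either of the following cases.*

(a) *$E_+=\emptyset$ or $E_-=\emptyset$. Put $\eta\equiv-1$ or $\eta\equiv1$ respectively, and $t_0=\infty$.*

(b) *$(H_4)$ holds. Let $\eta$ be the standard mollification of $2\chi_G-1$ with radius $r$, and put $t_0=c\sigma r^2$, where $c>0$ depends only on $n$, $A$ and $K$.*

*Then, for $0\le t<t_0$,*

$$\bar J\le t\quad\Longleftrightarrow\quad\|T(y_d+t\eta)-y_d\|\le t.\tag{4.1}$$

*If $0<\bar J<t_0$, then Problem (M) has a bang-bang optimal control.*

By (4.1), a value $\bar J<t_0$ is found by bisection in $t$, each step being one monotone elliptic problem. The proof uses the following lemma.

LEMMA 4.2. *Let $O\subset\Omega$ be open, $m\in\mathscr W$, $y=Tm$ and $z\in\mathscr Y$. Suppose that $m\le z$ in $O$ and $Am\le f_+(x,m)$ a.e. on $O\cap\{m>\varphi\}$. If $m\le y\le z$ on $\partial O$, then $m\le y\le z$ in $O$.*

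PROOF. On $O\cap\{y<m\}$ we have $\varphi\le y<m\le\psi$, so
$$Ay\ge f_+(x,y)\ge f_+(x,m)\ge Am.$$
On $O\cap\{y>z\}$ we have $y>\max(m,\varphi)$ and $z<\psi$, so
$$Ay\le f_-(x,y)\le f_-(x,z)\le Az.$$
Apply Lemma 2.1 twice. ∎

PROOF OF THEOREM 4.1. The right side of (4.1) implies the left by Theorem 3.4. Conversely, let $\bar J\le t<t_0$ and choose $z\in\mathscr Y$ with $\|z-y_d\|\le t$. Put $m=y_d+t\eta\in\mathscr D$ and $y=Tm$.

In case (a) we may assume by symmetry that $E_+=\emptyset$. Then $m=y_d-t\le z$, and $y=z=0$ on $\partial\Omega$. On $\{m>\varphi\}$,

$$Am=Ay_d\le f_+(x,y_d)\le f_+(x,m).\tag{4.2}$$

Lemma 4.2 with $O=\Omega$ gives

$$y_d-t\le y\le z\le y_d+t.\tag{4.3}$$

In case (b) we have $|\eta|\le1$ and $|A\eta|\le C_2r^{-2}$, with $C_2=C_2(n,A)$. Let

$$c=\min\Big\{1,\ \frac{c_0}{8},\ \frac1{2(K+C_2)}\Big\}.$$

Then $\varphi\le m\le\psi$ on $N_{2r}$. Hence, a.e. on $N_{2r}\cap\{y>m\}$,

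$$A(y-m)\le f_-(x,y_d-t)-Ay_d+C_2tr^{-2}\le-\sigma+Kt+C_2tr^{-2}\le-\sigma/2.$$

By (2.3), $\|y-m\|\le4t\le c_0(\sigma/2)r^2$. Lemma 2.2 (i) therefore gives $y\le m$ on $N_r$. By symmetry $y\ge m$ there, and so

$$y=m\quad\text{on }N_r.\tag{4.4}$$

This identity decouples the two sides of the band. On the closure of the open set $O_-=\Omega\setminus(G\cup N_r)$ we have $m=y_d-t\le z$. Since $O_-$ does not meet $E_+$, (4.2) holds on $O_-\cap\{m>\varphi\}$. Also $\partial O_-\subset\partial\Omega\cup N_r$, so $m\le y\le z$ on $\partial O_-$. Lemma 4.2 gives (4.3) in $O_-$. By symmetry, $z\le y\le y_d+t$ in $(\Omega\cap G)\setminus N_r$. Together with (4.4), this proves (4.1).

Finally, if $0<\bar J<t_0$, take $t=\bar J$ and apply Proposition 3.1 with $g=y_d-\bar J$ and $h=y_d+\bar J$. ∎

For control sets such as $\{0,1,2,\dots\}$ or $\{0\}\cup[1,\infty)$, no condition on the load is needed.

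COROLLARY 4.3. *Let $\Omega,\varphi,\psi,A$ be as above and $f=f_0(x,y)+u$, where $f_0$ satisfies $(H_3)$. Let the controls be the bounded measurable functions with values in a closed set $U\subset\mathbb R$ that is bounded below but not above. Then Problem (M) has a solution for every $y_d\in\mathscr D$ with $\bar J>0$.*

PROOF. Fix $k_0\in U$ with $k_0\ge\max(Ay_d-f_0(x,y_d))$. For $k\ge k_0$, let $\bar J_k$, $\mathscr Y_k$ and $T_k$ refer to the control set $U\cap(-\infty,k]$. For this set $E_+=\emptyset$.

Put $m=y_d-\bar J_k$ and $y=T_km$. By (4.3), $y\ge m$ and $\|y-y_d\|\le\bar J_k$. Almost everywhere on $\{y>\varphi\}$, either $y>m$ and $Ay\le f_0(x,y)+\min U$, or $y=m$ and $Ay=Ay_d\le f_0(x,y)+k_0$. Thus $y\in\mathscr Y_{k_0}$, and $\bar J_{k_0}\le\bar J_k$. It follows that $\bar J=\bar J_{k_0}$, which is attained by Theorem 4.1. ∎

REMARK 1. Case (a) extends to costs $\max_xL(x,y(x))$ with $L$ continuous. Suppose that $\{s\mid L(x,s)\le\bar J\}=[g(x),h(x)]$, where $g<h$ are continuous, $g\in\mathscr D$ and $Ag\le f_+(x,g)$. By compactness some $z\in\mathscr Y$ lies between $g$ and $h$. Lemma 4.2 gives $g\le Tg\le z$, and Proposition 3.1 gives an optimal control.

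REMARK 2. Theorem 4.1 is false for the $L^2$ norm. Consider $-\Delta y=u\in\{0,1\}$ with inactive obstacles. Take nonzero $q,b\in C_c^\infty(\Omega)$ with disjoint supports, $q\ge0$ and $0\le b\le1/2$. Let $y\in\mathscr Y$ solve $-\Delta y=b$, and put $y_d=y+\varepsilon\Delta q$. For $z\in\mathscr Y$,

$$\int_\Omega(y-y_d)(z-y)\,dx=\varepsilon\int_\Omega q\,(-\Delta z)\,dx\ge0.$$

So $y$ is the unique $L^2$-nearest point of $\mathscr Y$ to $y_d$. It is not a state, and hence the $L^2$ problem has no solution. For small $\varepsilon>0$, however, $E_+=\emptyset$ and $y_d\notin\mathscr Y$, so Problem (M) does have one. The choice $\varepsilon=0$ shows that the assumption $\bar J>0$ cannot be omitted.

## 5. Nonexistence

In this section $\Omega\subset\mathbb R^2$ is a disc and the state equation is

$$-\Delta y=u\in U,\qquad y|_{\partial\Omega}=0,\qquad\{0,1\}\subset U\subset[0,1],\tag{5.1}$$

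with $U$ compact. This is (1.1) with constant obstacles too far away to be touched. The relaxed states are those with $0\le-\Delta y\le1$.

THEOREM 5.1. *Suppose that $\gamma=j/(2j+1)\notin U$ for some integer $j\ge1$, and let $\varepsilon>0$. There is a target $y_d\in\bigcap_{\alpha<1}C^{2,\alpha}(\overline\Omega)$ with*

$$y_d=0\ \text{ on }\partial\Omega,\qquad-\Delta y_d=\gamma\ \text{ near }\partial\Omega,\qquad-\varepsilon\le-\Delta y_d\le1+\varepsilon,$$

*for which $\bar J>0$ and Problem (M) has no solution. Every optimal relaxed state $z$ satisfies $-\Delta z=\gamma$ a.e. on a fixed Jordan curve of positive area.*

This target satisfies $(H_4)$, so the smallness condition in Theorem 4.1 (b) cannot be dropped.

The value $\gamma$ is the mean load of a strip made of $2j+1$ equal layers, alternately off and on. Such a strip can be narrowed slowly and wound towards a curve of positive area, and optimality at one cross-section then fixes the state along both of its edges. Write $\ell=2j+1$, $\zeta=s+i\theta$ and

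$$\Sigma=\{0\le\theta\le\ell\},\qquad\Sigma'=\{|\theta|<\ell+2\}.$$

Fix a Jordan curve $\Gamma\subset\Omega$ of positive area [14]. Two lemmas prepare the proof.

LEMMA 5.2. *For each $\varepsilon_1\in(0,1)$ there is an injective holomorphic map $\Phi$ from $\Sigma'$ into the interior of $\Gamma$ such that, with $\kappa=\Phi''/\Phi'$,*

(i) *$|\kappa|\le\varepsilon_1$, and $|\kappa|\le C_\alpha|\Phi'|^\alpha$ for each $\alpha\in(0,1)$;*

(ii) *$\Phi'$ is bounded and tends to $0$ uniformly as $|s|\to\infty$;*

(iii) *$\Gamma$ is contained in the closure of $\Phi(\mathbb R)$.*

PROOF. Let $a>0$ be small. For $|\operatorname{Im}\zeta|<a$ put $\omega=\xi+i\nu=\operatorname{arsinh}\zeta$. This map is injective. Since $\operatorname{Im}\zeta=\cosh\xi\sin\nu$ and $\omega'=1/\cosh\omega$,

$$|\nu|\le4ae^{-|\xi|},\qquad C^{-1}e^{-|\xi|}\le|\omega'|\le Ce^{-|\xi|},\qquad|\omega''/\omega'|\le Ce^{-|\xi|}.$$

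Let $\Lambda(\omega)=i\omega+\arctan\omega-\pi/2$. On the convex strip $|\nu|\le4a$ we have $\operatorname{Im}\Lambda'\ge1/2$, so $\Lambda$ is injective there. The derivatives $\Lambda'$ and $\Lambda''$ are bounded on that strip, and

$$|\operatorname{Re}\Lambda-\arctan\xi+\pi/2|\le3|\nu|,\qquad|\operatorname{Im}\Lambda-\xi|\le2|\nu|.\tag{5.2}$$

As $\pi/2-\arctan\xi\ge1/(1+|\xi|)$, it follows for $\omega=\operatorname{arsinh}\zeta$ that

$$-4\le\operatorname{Re}\Lambda\le-\frac1{2(1+|\xi|)}.\tag{5.3}$$

We claim that $\zeta\mapsto e^{\Lambda(\omega(\zeta))}$ is injective. Otherwise $\Lambda(\omega_1)-\Lambda(\omega_2)$ is a nonzero multiple of $2\pi i$, where we may assume $|\xi_1|\le|\xi_2|$. The imaginary parts give $|\xi_1-\xi_2|\ge1$. The real parts then give

$$\frac1{1+(1+|\xi_1|)^2}\le|\arctan\xi_1-\arctan\xi_2|\le24ae^{-|\xi_1|},$$

which is impossible if $a$ is small.

Let $R$ map the unit disc conformally onto the interior of $\Gamma$, and set $\Phi_0(\zeta)=R(e^{\Lambda(\omega(\zeta))})$. At distance $d$ from the unit circle, Koebe's distortion theorem gives $C^{-1}d\le|R'|\le Cd^{-3}$ and $|R''/R'|\le C/d$ [16, Chapter 1]. By (5.3) and the chain rule,

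$$\frac{e^{-|\xi|}}{C(1+|\xi|)}\le|\Phi_0'|\le C(1+|\xi|)^3e^{-|\xi|},\qquad\Big|\frac{\Phi_0''}{\Phi_0'}\Big|\le C(1+|\xi|)e^{-|\xi|}.$$

Hence $\Phi(\zeta)=\Phi_0(\delta\zeta)$ satisfies (i) and (ii) for small $\delta>0$.

As $\zeta\to+\infty$ along $\mathbb R$, the spiral $e^\Lambda$ accumulates at every point of the unit circle. By Carathéodory's theorem [16, Chapter 2], $R$ extends to a homeomorphism of the closed disc. This gives (iii). ∎

Call $l<\theta<l+1$ the $l$th layer, for $l=0,\dots,2j$. Let $k(\theta)$ equal $0$ on the even layers, $1$ on the odd layers and $\gamma$ outside $[0,\ell]$.

LEMMA 5.3. *There are nonnegative functions $P,Q\in C^{1,1}(\mathbb R)$, vanishing outside $(0,\ell)$, with $Q$ depending on a parameter $\tau\in(0,1/8)$, such that*

(i) *$P''+k=\gamma$;*

(ii) *$Q''+k$ agrees a.e. with a Lipschitz function $q$, which equals $\gamma$ outside $(0,\ell)$ and satisfies $-C\tau\le q\le1+C\tau$;*

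(iii) *$Q+|Q'|\le C\tau$, and $Q=0$ within distance $1/4$ of the midpoint of each layer.*

*Here $C$ is independent of $\tau$.*

PROOF. Let $P$ solve (i) with $P=0$ on $(-\infty,0]$. On $(0,\ell)$ the function $\gamma-k$ has mean zero and is symmetric about $\ell/2$. Hence $P(\ell)=P'(\ell)=0$. On $[2l,2l+1]$, where $0\le l\le j$,

$$P(\theta)=\frac\gamma2\theta^2-l\theta+l\Big(l+\frac12\Big)\ge\frac l2\Big(2l+1-\frac l\gamma\Big)\ge0,$$

because $\gamma\ge l/(2l+1)$. On the odd layers $P$ is concave. Thus $P\ge0$.

Let $H(0)=H'(0)=0$ and $H''(d)=(1-d/\tau)^+$ for $d>0$, so that $0\le H,H'\le\tau$ on $[0,1]$. Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ for $d\le1/8$ and to $0$ for $d\ge1/4$. On an even layer $(l,l+1)$ put

$$Q(\theta)=k(l-0)\,(\chi H)(\theta-l)+k(l+1+0)\,(\chi H)(l+1-\theta),$$

and put $Q=0$ elsewhere. The jumps of $Q''$ cancel those of $k$, and $(\chi H)''=H''+O(\tau)$. This gives (ii) and (iii). ∎

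PROOF OF THEOREM 5.1. *Step 1: the strip.* For $s_0\ge1$ take a smooth $\lambda(s)\in[0,1]$, equal to $0$ for $|s|\le s_0$ and to $1$ for $|s|\ge2s_0$, with $|\lambda'|+|\lambda''|\le C/s_0$. Put

$$Z(s,\theta)=(1-\lambda(s))Q(\theta)+\lambda(s)P(\theta)\ge0.$$

Then $Z+|DZ|\le C_j$, with $C_j$ independent of $\tau$ and $s_0$. Define $w$ and $b$ on $\Phi(\Sigma')$ by

$$w(\Phi(\zeta))=|\Phi'(\zeta)|^2Z(\zeta),\qquad b(\Phi(\zeta))=k(\theta),$$

and put $w=0$ and $b=\gamma$ elsewhere.

Since $|\kappa|\le1$, $|\Phi'|$ varies by a bounded factor on unit discs centred in $\Sigma$. Cauchy's estimate therefore gives

$$|\kappa|+|\kappa'|\le C_\alpha|\Phi'|^\alpha\quad\text{on }\Sigma.\tag{5.4}$$

In particular $\kappa$ and $\kappa'$ are bounded on $\Sigma$, and so $D^2w$ is bounded on $\Phi(\Sigma')$. If $Z$ is multiplied by cut-offs in $s$ with uniformly bounded derivatives, we obtain functions with compact support in $\Phi(\Sigma')$. They are bounded in $C^{1,1}(\mathbb R^2)$ and converge pointwise to $w$. Thus $w\in C^{1,1}(\mathbb R^2)$, and $\Delta w=0$ a.e. outside $\Phi(\Sigma')$.

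A direct computation now gives

$$\Delta w+b=\gamma+\tilde e\quad\text{a.e.},\tag{5.5}$$

where $\tilde e=e\circ\Phi^{-1}$ on $\Phi(\Sigma')$, $\tilde e=0$ elsewhere, and

$$e=(1-\lambda)(q-\gamma)+\lambda''(P-Q)+4\big(Z_s\operatorname{Re}\kappa-Z_\theta\operatorname{Im}\kappa+|\kappa|^2Z\big).\tag{5.6}$$

*Step 2: $\tilde e$ is Hölder continuous.* The function $e$ is Lipschitz and vanishes outside $\Sigma$. The first two terms of (5.6) have compact support. So (5.4) gives $|e|+|De|\le C|\Phi'|^\alpha$, with $C$ depending on $\alpha$ and on the parameters.

Let $|\tilde e(x_2)|\le|\tilde e(x_1)|$ with $\tilde e(x_1)\neq0$. Then $x_1=\Phi(\zeta_1)$ for some $\zeta_1\in\Sigma$. Put $d=|\Phi'(\zeta_1)|$. By Koebe's quarter theorem, $B_{d/4}(x_1)\subset\Phi(B_1(\zeta_1))$, and on this ball $|D\tilde e|\le Cd^{\alpha-1}$. Hence

$$|\tilde e(x_1)-\tilde e(x_2)|\le\begin{cases}Cd^{\alpha-1}|x_1-x_2|,&|x_1-x_2|<d/4,\\ 2|\tilde e(x_1)|\le Cd^\alpha,&|x_1-x_2|\ge d/4.\end{cases}$$

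Both bounds are at most $C|x_1-x_2|^\alpha$. Thus $\tilde e\in C^{0,\alpha}$ for every $\alpha<1$.

*Step 3: the target.* First fix $\Phi$ so that the last term of (5.6) is at most $\varepsilon/4$ in modulus, for all $\tau$ and $s_0$.

Let $\zeta^l=i(l+\frac12)$ be the centre of the $l$th layer. Choose $\beta\in C^\infty(\overline\Omega)$ with $0\le\beta\le2$, such that $\beta=1$ near $\partial\Omega$ and $\beta(\Phi(\zeta^l))=2$ for even $l$. We take its support in the union of the exterior of $\Gamma$ and the sets $\Phi(B_{1/4}(\zeta^l))$ with $l$ even. By Lemma 5.3 (iii), $w\beta\equiv0$.

Next fix $t>0$ with $t\|\Delta\beta\|\le\varepsilon/4$. Take $\tau$ so small that $-\varepsilon/4\le q\le1+\varepsilon/4$ and $|\Phi'|^2Q\le2t$. Finally take $s_0$ so large that $|\lambda''(P-Q)|\le\varepsilon/4$, and that $C_j|\Phi'|^2\le2t$ for $|s|\ge s_0$. Then $0\le w+t\beta\le2t$.

Let $\bar y\in\mathscr Y$ solve $-\Delta\bar y=b$, and set

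$$y_d=\bar y-w-t\beta+t.$$

Then $\|\bar y-y_d\|\le t$ and $y_d=0$ on $\partial\Omega$. By (5.5),

$$-\Delta y_d=\gamma+\tilde e+t\Delta\beta\in[-\varepsilon,1+\varepsilon],$$

and this equals $\gamma$ near $\partial\Omega$. Step 2 and Schauder theory give $y_d\in C^{2,\alpha}(\overline\Omega)$ for all $\alpha<1$.

By construction, $\bar y=y_d+t$ at the points $\Phi(\zeta^l)$ with $l$ even. Also $\bar y=y_d-t$ at those with $l$ odd, and on the images of both edges of $\Sigma$.

*Step 4: rigidity.* Let $z\in\mathscr Y$ satisfy $\|z-y_d\|\le t$, and put $v=(z-\bar y)\circ\Phi$. This function is bounded and continuous on $\Sigma$. Since $0\le-\Delta z\le1$, it is superharmonic in the even layers and subharmonic in the odd ones. By Step 3, $v\ge0$ on both edges and at the odd centres, while $v\le0$ at the even centres.

Fold the layers onto one another by setting

$$V(s,\theta)=\sum_{l=0}^jv(s,2l+\theta)-\sum_{l=1}^jv(s,2l-\theta),\qquad0\le\theta\le1.$$

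The function $V$ is bounded and continuous, and it is superharmonic for $0<\theta<1$. The sums telescope on the boundary, and we have

$$V(s,0)=v(s,0)\ge0,\qquad V(s,1)=v(s,\ell)\ge0,\qquad V(0,\tfrac12)\le0.$$

By the Phragmén–Lindelöf principle, $V\ge0$. The strong minimum principle then gives $V\equiv0$. Hence $z=\bar y=y_d-t$ on $\Phi(\mathbb R)$, and by Lemma 5.2 (iii) also on $\Gamma$.

Consequently no relaxed state has error less than $t$, and $\bar J=t$ by Theorem 3.4. Every optimal relaxed state satisfies $-\Delta z=-\Delta\bar y=\gamma$ a.e. on $\Gamma$. Since $\Gamma$ has positive area and $\gamma\notin U$, no control is optimal. ∎

COROLLARY 5.4. *Let $U$ in (5.1) be finite and let $I$ be an open interval. The following are equivalent.*

(i) *Problem (M) has a solution for every $y_d\in C^2(\overline\Omega)$ such that $-\Delta y_d$ takes its values in $I$ and $\bar J>0$.*

(ii) *$I$ does not contain $[0,1]$.*

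PROOF. If (ii) holds, then $I\subset(-\infty,1)$ or $I\subset(0,\infty)$, and Theorem 4.1 (a) applies. If (ii) fails, then $I\supset[-\varepsilon,1+\varepsilon]$ for some $\varepsilon>0$. A finite set omits some number $j/(2j+1)$, so Theorem 5.1 applies. ∎

An affine change of $u$ and $y$ reduces any finite set of at least two real control values to the normalisation in (5.1).

REMARK 3. For each $n\ge3$, nonexistence and the equivalence in Corollary 5.4 carry over to a suitable smooth domain and operator. Place the closed disc in the open right half-plane. For $x=(x',x_n)$ use the coordinates

$$\big(|x'|^{n-1}/(n-1),\ x_n,\ x'/|x'|\big)\in\Omega\times S^{n-2}.$$

Lebesgue measure is the product measure in these coordinates. Hence $A=-\Delta_\Omega-\Delta_{S^{n-2}}$ satisfies $(H_2)$ with smooth coefficients.

Keep the target of Theorem 5.1. If a relaxed state $z$ has error at most $t$, then so does its mean over $S^{n-2}$, which is a planar relaxed state. This mean equals $y_d-t$ on $\Gamma$. Since $z\ge y_d-t$, we get $z=\bar y$ on $\Gamma\times S^{n-2}$, and the conclusion follows as before.

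REMARK 4. Theorem 5.1 uses a gap of $U$ at one of the values $j/(2j+1)$, and its target is only shown to be of class $C^{2,\alpha}$. We do not know whether existence can fail for (5.1) with a $C^\infty$ target and $\bar J>0$, or whether every nonconvex $U$ admits a $C^2$ counterexample. Costs that depend explicitly on the control are not treated here.
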